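# How Short Is the Proof of the Risk Bound for Bayesian Linear Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, He, Li and Tian bounded the bias and variance of the posterior mean in over-parameterised linear regression with an anisotropic Gaussian prior. Their proof extends the ridge regression analysis of Tsigler and Bartlett, which makes four separate matrix estimates. We obtain all four from one identity, found by squaring the equation for the training residual. The proof uses no Woodbury formula, no Hanson–Wright inequality and no operator-norm concentration for the low-variance features. It gives explicit constants and a slightly stronger bound. The same argument proves a corrected form of their refined bias bound, whose printed form we show to be false.

## 1 Introduction

Models with far more parameters than samples can fit noisy data and still predict well. Bartlett et al. (2020) explained this *benign overfitting* for linear regression. A few leading directions, the *head*, carry the estimate, while the many remaining directions, the *tail*, absorb the noise and act as a regulariser.

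Consider the model $y=X\theta^*+\epsilon$ with $n$ samples and $p$ features. Tsigler & Bartlett (2020; 2023) bounded the bias and variance of ridge regression in terms of a regularised Gram matrix $A_k$ of the tail. The main theorem of Cheng et al. (n.d.), their Theorem 2, extends these bounds to Bayesian linear regression, where each coordinate has its own penalty. Both proofs start from the closed form of the estimator and treat head bias, tail bias, head variance and tail variance in turn.

In this paper we start from the training residual $r$. Let $H$ be the whitened head of the design, $\Delta$ the error on the head, and $w$ the response with the head signal removed. The normal equations give

$$w=A_kr+H\Delta .$$

We square this equation in the norm defined by $A_k^{-1}$. The cross term is $2\Delta^\top H^\top r$, and $H^\top r$ is known from the normal equations. This bounds $\Delta$ and $r$ together. Since the tail of the estimator is an explicit linear function of $r$, all four estimates follow.

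## 2 Background and Notations

### 2.1 Background

Let $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_p\}$ with all $\lambda_i>0$. Under the prior $\mathcal N(0,\sigma^2\Lambda^{-1})$ and the likelihood $\mathcal N(X\theta,\sigma^2I_n)$, the posterior mean for a response $\zeta$ is

$$\hat\theta(X,\zeta)=(X^\top X+\Lambda)^{-1}X^\top\zeta. \tag{1}$$

Write $\|v\|_M^2=v^\top Mv$, and let $\Sigma$ be the covariance of a row of $X$. The excess risk $\|\hat\theta(X,y)-\theta^*\|_\Sigma^2$ is at most $2B+2V$, where

$$B=\|\hat\theta(X,X\theta^*)-\theta^*\|_\Sigma^2,\qquad V=\|\hat\theta(X,\epsilon)\|_\Sigma^2 .$$

### 2.2 Related works

The relevant literature falls into two groups.

(1) **Proofs that separate head and tail.** The splitting and the matrix $A_k$ come from Bartlett et al. (2020) and Tsigler & Bartlett (2020; 2023); see Bartlett et al. (2021) for a survey. The Tsigler–Bartlett proof is the closest to ours, and the simplest earlier proof of bounds of this strength that we know. We borrow its use of the condition number of $A_k$, and its way of locating the spectrum of $A_k$ through the trace. We also dominate a reweighted tail Gram matrix by a multiple of $A_k$, a device we recall from the journal version.

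Barzilai & Shamir (2023) extend this approach to kernels. Lecué & Shang (2022) give a geometric analysis based on the Dvoretzky–Milman theorem. Barzilai & Shamir (2026) treat general norms by convex duality, for independent coordinates.

(2) **Other analyses of ridge regression.** Mourtada & Rosasco (2022) give an elementary proof by exchangeability. It bounds the expected risk under explicit regularisation and does not capture the regularisation supplied by the tail. Wu & Xu (2020) compute the asymptotic risk for anisotropic penalties.

The representation of a ridge estimator by its residual is classical, and the concentration arguments below are standard (Vershynin, 2010). Our contribution is the reduction of the whole bound to Lemma 1.

### 2.3 Notations

For a random variable, $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\xi^2/t^2}\le2\}$. For a random vector, it is the supremum of $\|v^\top\xi\|_{\psi_2}$ over unit vectors $v$. We use the assumptions of Cheng et al., including those that appear only in their appendix.

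- The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. and centred, with covariance $\Sigma=\operatorname{diag}\{\mu_1,\dots,\mu_p\}$, where $\mu_1\ge\dots\ge\mu_p>0$.
- The rows of $Z=X\Sigma^{-1/2}$ have $\psi_2$ norm at most $\sigma_x$. Their coordinates may be dependent.
- The noise vector $\epsilon$ is independent of $X$, and $\|\epsilon\|_{\psi_2}\le\sigma_\epsilon$. This covers independent centred coordinates of $\psi_2$ norm at most $\sigma_\epsilon$, up to an absolute factor (Vershynin, 2010, Lemma 5.24).

Fix $0\le k<p$. We use the following notation.

- $Z=[H\ \ T]$, where $H$ has $k$ columns. The subscripts $H$ and $T$ denote the corresponding blocks of vectors and diagonal matrices.
- $\beta=\Sigma^{1/2}\theta^*$, $\gamma_i=\mu_i/\lambda_i$ and $\Gamma=\operatorname{diag}\{\gamma_1,\dots,\gamma_p\}$.
- $A_k=I_n+T\Gamma_TT^\top$ has largest eigenvalue $a_1$ and smallest eigenvalue $a_n$. The number $L$ is any upper bound on $a_1/a_n$, possibly random.
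- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\lesssim$ hides an absolute constant.

The prior enters through

$$m=\min_{i\le k}\frac{\lambda_i}{\mu_i},\qquad D=a_1m+n,\qquad \gamma=\max_{i>k}\frac{\mu_i}{\lambda_i},\qquad s=1+\sum_{i>k}\frac{\mu_i}{\lambda_i}.$$

The signal enters through

$$\tau^2=\|\beta_T\|^2=\sum_{i>k}\mu_i\theta_i^{*2},\qquad g^2=\|\Gamma_H^{-1}\beta_H\|^2=\sum_{i\le k}\frac{\lambda_i^2\theta_i^{*2}}{\mu_i},\qquad h^2=\sum_{i\le k}\frac{\theta_i^{*2}}{\mu_i}.$$

When $k=0$, omit all head terms from the statements and proofs, and read $1/D=0$.

## 3 Main Results

Throughout this section, $k\le n/(300\sigma_x^4)$ and $\delta_n=8e^{-n/(128\sigma_x^4)}$.

**Theorem 1.** *With probability at least $1-\delta_n$,*

$$B\le\tau^2\Big(2+\frac{5Ln}{D}+\frac{4Ln\gamma}{s}\Big)+g^2\Big(\gamma+\frac{5Ls}{D}\Big)^2. \tag{2}$$

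*For every $t>0$, with probability at least $1-\delta_n-2e^{-t}$, both (2) and the following hold:*

$$V\le t\sigma_\epsilon^2L^2\Big(\frac{16kn}{D^2}+\frac{3n}{s^2}\sum_{i>k}\gamma_i^2\Big). \tag{3}$$

*Proof.* Appendix A proves the identity, Appendix B deduces deterministic bounds from it, and Appendix C estimates the random quantities in those bounds. □

The main theorem of Cheng et al. follows directly. To state it, put

$$\lambda_+=\max_{i\le k}\lambda_i,\qquad \nu^2=\frac{\mu_{k+1}^2+\frac1n\sum_{i>k}\mu_i^2}{(\min_{i>k}\lambda_i)^2}.$$

**Theorem 2** (Cheng et al., Theorem 2). *For every $t>0$, with probability at least $1-\delta_n-2e^{-t}$,*

$$B\lesssim\tau^2+\frac{L^2\tau^2n^2}{D^2}+\frac{L^2\tau^2n^2\nu^2}{s^2}+\frac{L^2h^2\lambda_+^2s^2}{D^2}+L^2h^2\lambda_+^2\nu^2, \tag{4}$$

$$\frac{V}{t\sigma_\epsilon^2}\lesssim\frac{L^2kn}{D^2}+\frac{L^2n}{s^2}\sum_{i>k}\frac{\mu_i^2}{\lambda_i^2}. \tag{5}$$

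*Proof.* Inequality (5) is (3). For (4), apply $x\le1+x^2$ to $Ln/D$ and $Ln\gamma/s$ in (2), and $(x+y)^2\le2x^2+2y^2$ to its last term. Then use $\gamma\le\nu$, $g\le\lambda_+h$ and $L\ge1$. □

**Theorem 3** (Cheng et al., Theorem 3, corrected). *Let $\rho=(n+p)\gamma$. With probability at least $1-\delta_n-e^{-n}$, inequality (4) holds, with a constant depending only on $\sigma_x$, after its second and fourth terms are replaced by*

$$\frac{L^2\tau^2\rho^2}{(1+\rho)^2}\qquad\text{and}\qquad\frac{L^2g^2s^2}{D^2}. \tag{6}$$

*Proof.* Appendix D deduces this from (2). □

**Remark 1.** The terms of (4) and (5) are those of Cheng et al., in the same order. They treat $t$ as a constant. Two points in their statement need interpretation.

First, they print $h$ as $\|\theta^*_{0:k}\|_{\Sigma_{k:\infty}^{-1}}$. The dimensions require $\Sigma_{0:k}^{-1}$, as in their equation (25).

Second, they assume $k<n/c$ and call $c$ absolute, but it comes from their Lemma 4, whose constants depend on $\sigma_x$. Section 4 shows that this dependence is necessary.

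## 4 Discussion of the main results

**What has been simplified.** The table compares our proof with the Tsigler–Bartlett route as carried out by Cheng et al. Here $A=I_n+X\Lambda^{-1}X^\top$, a matrix that our proof never uses.

| Step | Earlier proof | This proof |
|---|---|---|
| Head bias and head variance | A reduced linear system, estimated once for each | Inequality (10) |
| Tail bias | A three-term split and a Woodbury expansion of $A^{-1}$ | Inequality (10) |
| Tail variance | A quadratic form in $A^{-1}$ | Inequality (10) |
| Reweighted tail Gram matrix | Operator-norm concentration | Domination by $\gamma A_k$ |
| Noise | Hanson–Wright inequality | Jensen's inequality |
| Refined bias bound | Matrix Bernstein and an extra almost-sure assumption | A case distinction on $\rho$ |

The main saving is in the first three rows, and it applies equally to ordinary ridge regression. The hardest term in the earlier proofs is the leakage of the head signal into the tail of the estimator. That leakage passes through the residual, so here it needs no estimate of its own.

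**The printed form of Theorem 3 is false.** In place of (6), Cheng et al. state the terms

$$L^2\tau^2s^2\Big[\frac{\rho^2}{(1+\rho)^2}+\frac{k\ln k}{n}\Big]\qquad\text{and}\qquad\frac{L^2g^2}{D^2}.$$

The first is at least as large as ours. The second lacks a factor $s^2$, which cannot be dropped.

To see this, take Gaussian rows, $k=1$, $\Lambda=I_p$, $\theta^*=(1,0,\dots,0)^\top$, $\mu_1=1$, and $\mu_i=n/(p-1)$ for $i>1$. Then $\tau=0$, $g=h=1$ and $s=n+1$. Fix $n$ and let $p\to\infty$. We have $\nu\to0$, and $A_1\to(n+1)I_n$ by the law of large numbers. So $L=2$ is eventually admissible, and the printed bound tends to $4/(2n+1)^2$.

On the other hand, (7) below, with $u=1$ and $w=0$, gives $1+\Delta=-H^\top A_1^{-1}H\Delta$. Hence

$$B\ge\Delta^2=\big(1+H^\top A_1^{-1}H\big)^{-2}\longrightarrow\Big(1+\frac{\|H\|^2}{n+1}\Big)^{-2}.$$

This limit tends to $1/4$ in probability as $n\to\infty$. The printed bound therefore fails by a factor of order $n^2$, which is the order of $s^2$.

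**The range of $k$ must depend on $\sigma_x$.** Given $c>1$, take $k=\lfloor n/(2c)\rfloor$. Let each row of $X$ be drawn from $\mathcal N(0,4cI_p)$ with probability $1/(4c)$, and be zero otherwise, so that $\Sigma=I_p$. Take $\theta^*=(1,0,\dots,0)^\top$, with $\lambda_i=\lambda$ on the head and $\lambda_i=1$ on the tail.

By (7), the head of the estimator lies in the row space of $H$. This is a rotation-invariant random subspace of $\mathbb R^k$ whose dimension, divided by $k$, tends to $1/2$. Thus, with probability tending to one, $B\ge1/4$ for every $\lambda>0$. But the right side of (4) tends to zero as $\lambda\to0$.

## 5 Conclusions and Future work

The bias and variance bounds for Bayesian linear regression follow from one squared equation and scalar concentration. As in the earlier work, they are expressed through the condition number of $A_k$. Appendices A and B are deterministic, so an extension to heavy-tailed or dependent samples would need only a replacement for Appendix C.

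## References

Peter L. Bartlett, Philip M. Long, Gábor Lugosi, and Alexander Tsigler. Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117(48):30063–30070, 2020.

Peter L. Bartlett, Andrea Montanari, and Alexander Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 30:87–201, 2021.

Daniel Barzilai and Ohad Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.

Daniel Barzilai and Ohad Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

Ziheng Cheng, Hengzhi He, Puheng Li, and Yang Tian. Does benign overfitting exist in Bayesian linear regression? Manuscript, n.d.

Guillaume Lecué and Zong Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873, 2022.

Jaouad Mourtada and Lorenzo Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

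Alexander Tsigler and Peter L. Bartlett. Benign overfitting in ridge regression. arXiv:2009.14286, 2020. Revised version: *Journal of Machine Learning Research*, 24(123):1–76, 2023.

Roman Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

Denny Wu and Ji Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800, 2020.

# Appendices

## Appendix A Algebraic Identity

**Lemma 1.** *Let $u\in\mathbb R^k$, $w\in\mathbb R^n$ and $\zeta=Hu+w$. Define the whitened estimator, the residual and the head error by*

$$b=\Sigma^{1/2}\hat\theta(X,\zeta),\qquad r=\zeta-Zb,\qquad\Delta=b_H-u.$$

*Then*

$$b=\Gamma Z^\top r,\qquad w=A_kr+H\Delta, \tag{7}$$

*and*

$$\|w\|_{A_k^{-1}}^2=\|r\|_{A_k}^2+\|H\Delta\|_{A_k^{-1}}^2+2\Delta^\top\Gamma_H^{-1}(\Delta+u). \tag{8}$$

*Proof.* By (1), $\Lambda\hat\theta=X^\top r$, which is the first equation in (7). Substituting $b_T=\Gamma_TT^\top r$ into $Hu+w=r+Hb_H+Tb_T$ gives the second. For (8), expand $\|A_kr+H\Delta\|_{A_k^{-1}}^2$ and use $H^\top r=\Gamma_H^{-1}(\Delta+u)$ in the cross term. □

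## Appendix B Preprocessing in Theorem 1

Let $K$ be the matrix of the linear map $\zeta\mapsto b$, so that $V=\|K\epsilon\|^2$. Put $\eta=4a_1/D$. In this appendix we assume that

$$\tfrac n2I_k\preceq H^\top H\preceq\tfrac{3n}2I_k. \tag{9}$$

In (8), the terms quadratic in $\Delta$ sum to at least $\big(\frac n{2a_1}+2m\big)\|\Delta\|^2\ge2\|\Delta\|^2/\eta$. The linear term satisfies $2\Delta^\top\Gamma_H^{-1}u\ge-\|\Delta\|^2/\eta-\eta\|\Gamma_H^{-1}u\|^2$. Therefore, for all $u$ and $w$,

$$\boxed{\ \|r\|_{A_k}^2+\frac{\|\Delta\|^2}{\eta}\le\frac{\|w\|^2}{a_n}+\eta\,\|\Gamma_H^{-1}u\|^2.\ } \tag{10}$$

**Lemma 2** (Bias term). *Under (9),*

$$B\le2\tau^2+(\eta+2\gamma)\Big(\frac{\|T\beta_T\|^2}{a_n}+\eta g^2\Big).$$

*Proof.* Take $u=\beta_H$ and $w=T\beta_T$, so that $\zeta=X\theta^*$. By (7), $\|b_T\|^2=r^\top T\Gamma_T^2T^\top r\le\gamma\|r\|_{A_k}^2$. Hence

$$B=\|\Delta\|^2+\|b_T-\beta_T\|^2\le2\tau^2+\|\Delta\|^2+2\gamma\|r\|_{A_k}^2,$$

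and (10) bounds the last two terms. □

**Lemma 3** (Variance term). *Under (9),*

$$\|K\|_F^2\le\frac{16L^2kn}{D^2}+\frac{\|T\Gamma_T\|_F^2}{a_n^2}.$$

*Proof.* Take $u=0$ and any unit vector $w$, so that $b=Kw$ and $\Delta=b_H$. Then (10) gives

$$\|r\|\le1/a_n,\qquad\|b_H\|^2\le\eta/a_n\le4L/n.$$

By (7) and (9), also $m\|b_H\|\le\|H^\top r\|\le2\sqrt n/a_n$. Thus

$$D\|b_H\|=a_1m\|b_H\|+n\|b_H\|\le2L\sqrt n+2\sqrt{Ln}\le4L\sqrt n.$$

For $i>k$, (7) gives $|b_i|\le\gamma_i\|Z_i\|/a_n$, where $Z_i$ is the $i$-th column of $Z$. Since $w$ was arbitrary, the $i$-th row of $K$ has norm at most $4L\sqrt n/D$ for $i\le k$, and at most $\gamma_i\|Z_i\|/a_n$ for $i>k$. Summing the squares proves the claim. □

## Appendix C Concentration in Theorem 1

**Lemma 4.** *Let $M\ne0$ be a fixed matrix of compatible size.*

*(a) If $\|\xi\|_{\psi_2}\le\sigma$, then $\mathbb E\exp\big(\|M\xi\|^2/(\sigma^2\|M\|_F^2)\big)\le2$.*

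*(b) With probability at least $1-2e^{-n/(64\sigma_x^4)}$,*

$$\tfrac34n\|M\|_F^2\le\|ZM\|_F^2\le\tfrac54n\|M\|_F^2.$$

*Proof.* (a) The ratio $\|M\xi\|^2/\|M\|_F^2$ is a convex combination of the variables $(v^\top\xi)^2$, where $v$ runs over the normalised nonzero rows of $M$. Apply Jensen's inequality.

(b) The ratio $\|ZM\|_F^2/\|M\|_F^2$ is a sum of $n$ independent copies of $W=\|M^\top z\|^2/\|M\|_F^2$, where $z^\top$ is a row of $Z$. We have $\mathbb EW=1$, and $\mathbb Ee^{W/\sigma_x^2}\le2$ by (a). In particular $\sigma_x\ge1$. For $|\alpha|\le\sigma_x^{-2}$,

$$\mathbb Ee^{\alpha W}\le1+\alpha+\alpha^2\sigma_x^4\sum_{j\ge2}\frac{\mathbb E(W/\sigma_x^2)^j}{j!}\le e^{\alpha+\alpha^2\sigma_x^4},$$

because the series is at most $1$. Markov's inequality with $\alpha=\pm1/(8\sigma_x^4)$ bounds each of the two tail probabilities by $e^{n(\alpha^2\sigma_x^4-|\alpha|/4)}=e^{-n/(64\sigma_x^4)}$. □

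We use one textbook fact (Vershynin, 2010, Lemmas 5.2 and 5.4). The unit sphere of $\mathbb R^d$ contains a set $\mathcal N_d$ of at most $9^d$ points such that $\|S\|\le2\max_{v\in\mathcal N_d}|v^\top Sv|$ for every symmetric $d\times d$ matrix $S$.

*Proof of Theorem 1.* Apply Lemma 4(b) to $Hv$ for each $v\in\mathcal N_k$, and to $T\beta_T$, $T\Gamma_T$ and $T\Gamma_T^{1/2}$. Each has the form $ZM$ with $M$ fixed, and the case $M=0$ is trivial. Since $k\ln9\le n/(128\sigma_x^4)$, the total failure probability is at most

$$2(9^k+3)e^{-n/(64\sigma_x^4)}\le\delta_n.$$

On the remaining event, $\|H^\top H-nI_k\|\le n/2$, which is (9). Moreover,

$$\|T\beta_T\|^2\le\tfrac54n\tau^2,\qquad\|T\Gamma_T\|_F^2\le\tfrac54n\sum_{i>k}\gamma_i^2,\qquad\tfrac34s\le\tfrac1n\operatorname{tr}A_k\le\tfrac54s, \tag{11}$$

where we used $\operatorname{tr}A_k=n+\|T\Gamma_T^{1/2}\|_F^2$. Since $a_n\le\frac1n\operatorname{tr}A_k\le a_1\le La_n$, it follows that

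$$\frac1{a_n}\le\frac{4L}{3s},\qquad\eta\le\frac{5Ls}D,\qquad\frac\eta{a_n}\le\frac{4L}D. \tag{12}$$

Substituting (11) and (12) into Lemma 2, with $\eta^2+2\gamma\eta\le(\gamma+\eta)^2$, gives (2).

Conditionally on $X$, Lemma 4(a) and Markov's inequality give $V\le t\sigma_\epsilon^2\|K\|_F^2$ with probability at least $1-2e^{-t}$. Substituting (11) and (12) into Lemma 3 gives (3). □

## Appendix D The refinement in Theorem 3

Apply (2) with the exact condition number $L_0=a_1/a_n\le L$. Treat every term except $5\tau^2L_0n/D$ as in the proof of Theorem 2, but keep $g$ in $L^2g^2s^2/D^2$. Since $n\le D$, it remains to show that, with probability at least $1-e^{-n}$,

$$L_0\le1+6\sigma_x^2+\frac{4L^2\rho^2}{(1+\rho)^2}.$$

If $\rho\ge1$, the last term is at least $L^2\ge L_0$.

Suppose that $\rho<1$. For a unit vector $v$, independence of the rows gives $\mathbb Ee^{\|Zv\|^2/\sigma_x^2}\le2^n$. By Markov's inequality, $\|Zv\|^2\le3\sigma_x^2(n+p)$ for all $v\in\mathcal N_p$, except with probability at most $9^p2^ne^{-3(n+p)}\le e^{-n}$. On this event $\|Z\|^2\le6\sigma_x^2(n+p)$. Since $a_n\ge1$,

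$$L_0\le a_1\le1+\gamma\|Z\|^2\le1+6\sigma_x^2\rho\le1+6\sigma_x^2.\qquad\square$$
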